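# A Short Proof of Stationarity for the Blum–Oettli Method of Feasible Directions

Claude

*Autonomous unpublished manuscript*

This note concerns the method of feasible directions [1], [2] in the form given to it by Blum and Oettli [3], where the constraints are indexed by a compact set and convex approximations take the place of linearizations. Their main result (Theorem 2 of [3]) deals with continuous data on a compact convex set. It says that a cluster point of the iterates is stationary, provided the approximations at that point are convex and uniformly accurate to first order. We prove it under the same hypotheses and without auxiliary lemmas. The device is to add to each approximating constraint $n$ times the current value of that constraint. This disposes of the varying index sets of the method, and it reduces the passage from a direction to a step to the inequality that defines convexity.

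Consider the problem

$$\text{(P)}\qquad \min\{F(x)\mid x\in S\},\qquad S=\{x\in C\mid f(t,x)\le 0\ \ \forall t\in T\}.$$

Here $C$ is a compact convex subset of a normed (or metrizable topological) linear space, and $T$ is a compact metric space. To each $x\in S$ belong approximations $\Phi(x,\xi)$ of $F(\xi)$ and $\phi(t,x,\xi)$ of $f(t,\xi)$. All four functions are real-valued and jointly continuous for $t\in T$, $x\in S$, $\xi\in C$.

At the point $\hat x\in S$ under examination, and only there, we make the following assumption.

**(A)** The functions $\Phi(\hat x,\cdot)$ and $\phi(t,\hat x,\cdot)$ are convex on $C$, and, uniformly in $t\in T$,

$$|\Phi(\hat x,\xi)-F(\xi)|\le o(\xi-\hat x),\qquad |\phi(t,\hat x,\xi)-f(t,\xi)|\le o(\xi-\hat x).$$

Of the remainder we need only that $o(\lambda h)/\lambda\to0$ as $\lambda\downarrow0$, for each fixed $h\in C-\hat x$. In particular $\Phi(\hat x,\hat x)=F(\hat x)$ and $\phi(t,\hat x,\hat x)=f(t,\hat x)$.

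Put $\hat T=\{t\in T\mid f(t,\hat x)=0\}$. We call $\hat x$ *stationary* if no $\xi$ satisfies

$$\xi\in C,\qquad \Phi(\hat x,\xi)-F(\hat x)<0,\qquad \phi(t,\hat x,\xi)<0\quad\forall t\in\hat T. \tag{1}$$

The name is justified by the optimality criterion of [3], which we shall recover at the end as a special case of Theorem 2.

**Theorem 1:** *An optimal solution $\hat x$ of (P) at which (A) holds is stationary.*

The method runs as follows. Fix $\alpha>0$, a starting point $x^0\in S$, and tolerances $\theta_k\ge0$, $\rho_k\ge0$ with $\theta_k\to0$ and $\sum_k\rho_k<\infty$. At $x^k\in S$ form

$$T^k=\{t\in T\mid f(t,x^k)\ge-\alpha\},$$

$$H^k(\xi)=\max\{\Phi(x^k,\xi)-F(x^k),\ \phi(t,x^k,\xi): t\in T^k\}.$$

Then select $\xi^k\in C$ and $x^{k+1}\in[x^k,\xi^k]\cap S$ subject to

$$H^k(\xi^k)\le H^k(\xi)+\theta_k\qquad\forall\xi\in C, \tag{2}$$

$$F(x^{k+1})\le F(x)+\rho_k\qquad\forall x\in[x^k,\xi^k]\cap S. \tag{3}$$

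By compactness these choices are possible, and cluster points of $\{x^k\}$ exist and lie in $S$.

**Theorem 2:** *Every cluster point $\hat x$ of $\{x^k\}$ at which (A) holds is stationary.*

**Proof:** Let $k\to\infty$ along a subsequence on which $x^k\to\hat x$ and $\xi^k\to\hat\xi\in C$. For $n=0,1,2,\dots$ put

$$L_n(x,\xi)=\max\{\Phi(x,\xi)-F(x),\ \phi(t,x,\xi)+nf(t,x): t\in T\}.$$

Since $T$ is compact, $L_n$ is continuous on $S\times C$. Choose $N\ge0$ such that $\phi(t,x,\xi)-N\alpha\le\Phi(x,\xi)-F(x)$ on the compact set $T\times S\times C$. Then

$$L_n(x^k,\xi)\le H^k(\xi)\le L_0(x^k,\xi)\qquad\forall\xi\in C,\ n\ge N, \tag{4}$$

because $nf(t,x^k)$ is at most $0$ on $T^k$ and at most $-N\alpha$ elsewhere. Hence (2) gives $L_n(x^k,\xi^k)\le L_0(x^k,\xi)+\theta_k$, and in the limit

$$L_n(\hat x,\hat\xi)\le m:=\min_{\xi\in C}L_0(\hat x,\xi)\qquad\forall n\ge N. \tag{5}$$

Convexity, applied to each term of the maximum, gives

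$$L_0\Big(\hat x,\frac{\xi+n\hat x}{n+1}\Big)\le\frac{L_n(\hat x,\xi)}{n+1}\qquad\forall\xi\in C,\ n\ge0. \tag{6}$$

Suppose that $\xi$ solves (1). The open sets $\{t\mid\phi(t,\hat x,\xi)+nf(t,\hat x)<0\}$ increase with $n$. They cover $T$, since they contain $\hat T$ and $f(t,\hat x)<0$ off $\hat T$. So one of them equals $T$. For that $n$ we have $L_n(\hat x,\xi)<0$, and (6) shows that $m<0$.

Now let $y=(\hat\xi+n\hat x)/(n+1)$. By (A), (6) and (5), for large $n$,

$$\max\{F(y)-F(\hat x),\ f(t,y):t\in T\}\le L_0(\hat x,y)+o(1/n)\le\frac{m}{n+1}+o(1/n)<0. \tag{7}$$

Fix such an $n$. The points $y^k=(\xi^k+nx^k)/(n+1)\in[x^k,\xi^k]$ tend to $y$. The maximum in (7) is continuous in $y$, so $y^k\in S$ for large $k$ in the subsequence. Using (3) with $x=y^k$ at step $k$, and with $x=x^j$ at every later step $j$, we get

$$F(x^l)\le F(y^k)+\sum_{j\ge k}\rho_j\qquad\forall l>k.$$

Let first $l$ and then $k$ tend to infinity along the subsequence. The result is $F(\hat x)\le F(y)$, contrary to (7). q.e.d.

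**Proof of Theorem 1:** If $\hat x$ is optimal, the constant sequence $x^k=\hat x$, with $\xi^k$ a minimizer of $H^k$, obeys (2) and (3) with $\theta_k=\rho_k=0$. Theorem 2 applies to it. q.e.d.

The only earlier proof of Theorem 2 in this generality that we know is the one in [3]. It compares $H^k$ with the maxima taken over $\hat T$ and over $T$, and therefore needs three separate facts:

- that $\hat T\subset T^k$ far out in the subsequence;
- a lemma that turns a solution of (1) into a strictly admissible point of lower cost;
- a variant of that lemma, which replaces $\hat T$ by $T$ in (1).

The last two are stated there without proof. In their place we have the elementary inequalities (4) and (6) and one covering argument. Since (5) bounds all constraints at once, the descent estimate (7) needs no division of $T$ into a neighbourhood of $\hat T$ and its complement. The limit passages in (2) and (3) follow [3]. The rate estimates of [3] are separate results under further hypotheses, and we do not treat them.

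The other ingredients also have precedents. For linearizations, $L_0$ is the direction-finding function of Topkis and Veinott [4], and $L_n$ is the same function with the constraint values multiplied by $n+1$. Functions of this kind are used for smooth semi-infinite problems in [5]. In [6] they are compared with their restrictions to an estimated active set, for a trust-region method with finitely many smooth constraints. The covering argument is the one in Dini's theorem. Shortening a direction until the non-binding constraints hold as well is familiar from the theory of constraint qualifications, see [7]. Our contribution is the use of the one family $L_n$, through (4) and (6), for both the choice of direction and the choice of step.

[1] M. Frank, P. Wolfe: An algorithm for quadratic programming. Naval Res. Logistics Quart. 3 (1956), 95–110.

[2] G. Zoutendijk: Methods of Feasible Directions. Elsevier, Amsterdam, 1960.

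[3] E. Blum, W. Oettli: An Extension of the Method of Feasible Directions.

[4] D. M. Topkis, A. F. Veinott, Jr.: On the convergence of some feasible direction algorithms for nonlinear programming. SIAM J. Control 5 (1967), 268–279.

[5] E. Polak, L. He: A unified phase I–phase II method of feasible directions for semi-infinite optimization. Report UCB/ERL M89/7, University of California, Berkeley, 1989.

[6] J. Larson, M. Menickelly, L. Zebiane: A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101 (2026).

[7] J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, New York, 2000.
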